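\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{fullpage}

\DeclareMathOperator{\dhsic}{dHSIC}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}

\begin{document}

\title{A short proof that permutation tests for HSIC and dHSIC are consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The statistic dHSIC, which for two variables is the Hilbert--Schmidt Independence Criterion (HSIC), measures how far $d$ random variables are from being jointly independent. Rindt, Sejdinovic and Steinsaltz \cite{rindt} proved that permutation tests based on it are consistent against every fixed alternative. We give a simpler proof. With the data held fixed, the permuted statistic is the squared distance of a random vector from its own mean. Its expectation is therefore a variance, which can be computed exactly in a few lines. Markov's inequality and the strong law for real random variables do the rest. The proof covers every $d$, unbounded kernels, and both the exhaustive and the Monte Carlo test. It also shows that the exhaustive $p$-value is $O(1/n)$ almost surely.
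\end{abstract}

\section{Introduction}

A kernel test of the independence of two random variables, based on HSIC, was developed in \cite{gretton2008}. It was extended to the joint independence of $d$ variables by Pfister, B\"uhlmann, Sch\"olkopf and Peters \cite{pfister}, who showed that the permutation version of their test has the correct level and asked whether it is consistent.

Rindt, Sejdinovic and Steinsaltz answered this question in Theorems 5 and 6 of \cite{rindt}. They assume a characteristic kernel, a moment condition, and variables that are not jointly independent. They conclude that the $p$-value computed from all permutations tends to zero in probability, and that the level $\alpha$ test using $B\geq 1/\alpha-1$ random permutations has power tending to one.

The purpose of this note is to prove that result more simply. The empirical dHSIC compares the empirical distribution of the data with the product of its marginals. Our starting observation is that each row of a randomly permuted dataset is distributed \emph{exactly} according to that product. This gives a closed formula for the mean of the permuted statistic (Theorem \ref{thm:mean}). The formula involves two averages from each Gram matrix, and one reads off from it that the mean is $O(1/n)$.

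Sections \ref{sec:background} and \ref{sec:tests} fix notation and Section \ref{sec:work} discusses earlier proofs. The whole argument is in Section \ref{sec:consistency}. Section \ref{sec:moments}, which is not needed for the main result, weakens the moment condition.

\section{Background}\label{sec:background}

\subsection{Mean embeddings}

Let $k$ be a measurable, symmetric, positive semidefinite real kernel with reproducing kernel Hilbert space $\mathcal H_k$. The reproducing property $f(z)=\langle f,k(z,\cdot)\rangle$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
f(z)^2\leq k(z,z)\,\|f\|^2,\qquad
|k(x,z)|\leq\sqrt{k(x,x)k(z,z)}\leq\frac{k(x,x)+k(z,z)}{2}.
\end{equation}
A probability measure $R$ with $\int\sqrt{k(x,x)}\,R(dx)<\infty$ has a mean embedding $\mu_R\in\mathcal H_k$, namely the function $\mu_R(z)=\int k(x,z)\,R(dx)$ \cite{gretton2012}. The kernel is called characteristic if $R\mapsto\mu_R$ is injective.

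\subsection{dHSIC and HSIC}

\begin{setting}\label{setting}
Fix $d\geq2$. For $j=1,\dots,d$ let $k^j$ be a kernel as above on a measurable space $\mathcal X^j$. On $\mathcal X=\mathcal X^1\times\dots\times\mathcal X^d$ put $k(x,y)=\prod_j k^j(x^j,y^j)$. Let $X=(X^1,\dots,X^d)$ have law $P$ on $\mathcal X$, let $Q$ be the product of the marginals of $P$, and let $X_1,X_2,\dots$ be independent copies of $X$.
\end{setting}

We work in Setting \ref{setting} throughout. It contains the setting of \cite{rindt}, where the spaces are locally compact metric spaces and the kernels are $c_0$-universal.

We picture a dataset $D=(x_1,\dots,x_n)\in\mathcal X^n$ as a table with $n$ rows and $d$ columns. Write $\hat P$ for the empirical distribution of its rows, and $\hat Q$ for the product of the empirical distributions of its columns.

\begin{definition}[dHSIC and its estimator \cite{pfister}]
The population value, defined when both embeddings exist, and the test statistic are
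\[
\dhsic(P)=\|\mu_P-\mu_Q\|^2,\qquad T(D)=\|\mu_{\hat P}-\mu_{\hat Q}\|^2 .
\]
\end{definition}

The statistic $T$ is written $\widehat{\dhsic}$ in \cite{pfister,rindt}, and HSIC is the case $d=2$. If $k$ is characteristic and $P\neq Q$, then $\dhsic(P)>0$. This is the only use we make of characteristic kernels.

\section{The two permutation tests}\label{sec:tests}

For a vector $\psi=(\psi^1,\dots,\psi^{d-1})$ of permutations of $\{1,\dots,n\}$, let $\psi D$ be the dataset whose $i$th row is
\[
\bigl(x^1_i,\;x^2_{\psi^1(i)},\;\dots,\;x^d_{\psi^{d-1}(i)}\bigr).
\]
From now on the entries of $\psi$ are independent uniform permutations, independent of the data. The symbols $\Prob_\psi$ and $\E_\psi$ refer to random permutations only, with $D$ held fixed. Fix a level $\alpha\in(0,1)$.

\begin{definition}[Test using all permutations]
Reject joint independence if $p_D\leq\alpha$, where $p_D=\Prob_\psi\bigl(T(\psi D)\geq T(D)\bigr)$.
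\end{definition}

\begin{definition}[Test using $B$ sampled permutation vectors]
Draw $B$ independent copies of $\psi$, and let $Z$ be the number of them for which $T(\psi D)\geq T(D)$. Reject joint independence if $\hat p\leq\alpha$, where $\hat p=(1+Z)/(B+1)$.
\end{definition}

These definitions treat ties conservatively. Breaking ties at random, as is also allowed in \cite{rindt}, can only decrease the $p$-values, so our results hold for that convention too.

\section{Relevant work on consistency and permutation moments}\label{sec:work}

The proof in \cite{rindt} expands $T(\psi D)$ into three sums, over $2$, $d+1$ and $2d$ indices, and averages over both the data and the permutations. Since the columns are dependent, the expectation of a term need not factorise if an observation occurs in it twice. Each sum is therefore split according to whether permuted indices collide, and the colliding terms are counted and bounded. The result is then transferred to the permutation quantile, following Hoeffding \cite{hoeffding}, and combined with the convergence of the $V$-statistic $T(D)$, quoted from \cite{pfister}.

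Another proof for general $d$, for bounded nonnegative kernels, is due to Liu, Chen, Zhang and Xu \cite{liu}. It rests on concentration inequalities for high-order permuted $U$- and $V$-statistics, and extends the work of Kim and Schrab \cite{kimschrab} for $d=2$. Those papers also obtain uniform power guarantees, which we do not pursue. For $d=2$ and a bounded kernel, Appendix A of \cite{sutherland} obtains strong consistency, using the stability of the permuted statistic under transpositions.

We keep from \cite{rindt} the plan of showing that the permuted statistic has a small mean, but we average over the permutations alone. The shuffled columns are then independent whatever $P$ may be. There are no collisions to count and no sums over $d+1$ or $2d$ indices. We also need no quantiles, concentration inequalities or limit theorems for $V$-statistics.

The ingredients have a history. For $d=2$, Theorem \ref{thm:mean} is equivalent to the classical formula for the permutation mean of the RV coefficient \cite{kazi}. For general $d$, a table with independently shuffled columns is a discrete Latin hypercube sample, and our computation is a kernel version of the variance computation for such samples \cite{mckay}; a general $O(1/n)$ bound for that variance is in \cite{owen}. Moments and Markov's inequality are used to control the power of permutation tests in \cite{berrett,kbw}. That $B$ may vary freely with $n$ was shown in \cite{kimschrab}. Our contribution is to combine these ideas into a short proof of the full theorem of \cite{rindt}. None of the results mentioned in this section is assumed below.

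\section{Consistency of the dHSIC permutation tests}\label{sec:consistency}

A test is consistent against $P$ if, applied to $D=(X_1,\dots,X_n)$, it rejects with probability tending to one as $n\to\infty$. We use the following moment condition.

\medskip
\noindent\textbf{Assumption A:} $\E\,k(X,X)<\infty$, and $\E\,k^j(X^j,X^j)<\infty$ for each $j$.
\medskip

This follows from the hypotheses of \cite{rindt}. Assumption 1 there bounds $\E\bigl|\prod_j k^j(X^j_{i_{2j-1}},X^j_{i_{2j}})\bigr|$ for all $i_1,\dots,i_{2d}$. Taking all indices equal gives $\E\,k(X,X)<\infty$, and taking $i_{2j-1}=i_{2j}=j$ gives $\prod_j\E\,k^j(X^j,X^j)<\infty$. A zero factor in this product would force $\mu_P=\mu_Q=0$. So when $\dhsic(P)>0$ every factor is finite.

We start with an identity valid for every dataset.

\begin{theorem}[Mean of the permuted statistic]\label{thm:mean}
Let $D\in\mathcal X^n$ with $n\geq2$, and let
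\[
a_j=\frac1n\sum_{i}k^j(x^j_i,x^j_i),\qquad
b_j=\frac1{n(n-1)}\sum_{i\neq l}k^j(x^j_i,x^j_l)
\]
be the diagonal and off-diagonal averages of the $j$th Gram matrix. With $t=1/n$,
\begin{equation}\label{eq:mean}
\E_\psi T(\psi D)=t\prod_{j=1}^d a_j+(1-t)\prod_{j=1}^d b_j-\prod_{j=1}^d\bigl(ta_j+(1-t)b_j\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Reorder the rows of $\psi D$ by a further independent uniform permutation $\sigma$, which does not change $T$, and call the resulting rows $Y_1,\dots,Y_n$. The $d$ columns of $D$ have now been shuffled by $\sigma,\psi^1\circ\sigma,\dots,\psi^{d-1}\circ\sigma$, which are independent and uniform. Each $Y_i$ therefore has law $\hat Q$, so $W=\frac1n\sum_i k(Y_i,\cdot)$ has mean $\mu_{\hat Q}$. Shuffling leaves $\hat Q$ unchanged, so $T(\psi D)=\|W-\E_\psi W\|^2$. Hence
\[
\E_\psi T(\psi D)=\E_\psi\|W\|^2-\|\mu_{\hat Q}\|^2
=\frac1{n^2}\sum_{i,l}\prod_{j}\E_\psi k^j(Y^j_i,Y^j_l)-\prod_{j}\frac1{n^2}\sum_{i,l}k^j(x^j_i,x^j_l).
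\]
Here $\E_\psi k^j(Y^j_i,Y^j_l)$ equals $a_j$ if $i=l$ and $b_j$ otherwise. In both sums the pairs with $i=l$ make up a fraction $t$ of all pairs, which gives \eqref{eq:mean}.
\end{proof}

The right side of \eqref{eq:mean} vanishes at $t=0$, and consistency comes from this.

\begin{theorem}[Consistency using all permutations]\label{thm:all}
Suppose that Assumption A holds and that $\dhsic(P)>0$, as is the case when $k$ is characteristic and $P\neq Q$. Then for $D=(X_1,\dots,X_n)$ we have $p_D=O(1/n)$ almost surely. In particular $p_D\to0$ in probability and $\Prob(p_D\leq\alpha)\to1$.
\end{theorem}

\begin{proof}
All limits and bounds below hold almost surely. By the strong law each $a_j$ is bounded in $n$, and $|b_j|\leq a_j$ by \eqref{eq:cs}. So \eqref{eq:mean} is a polynomial in $t=1/n$ of degree at most $d$, with bounded coefficients and no constant term. Thus $\E_\psi T(\psi D)=O(1/n)$.

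Since $\mu_P\neq\mu_Q$, there is a point $z$ with $\mu_P(z)\neq\mu_Q(z)$. The variables $k(X,z)$ and $k^j(X^j,z^j)$ are integrable by \eqref{eq:cs}, so the strong law gives
\[
\mu_{\hat P}(z)-\mu_{\hat Q}(z)=\frac1n\sum_i k(X_i,z)-\prod_j\frac1n\sum_i k^j(X^j_i,z^j)\;\longrightarrow\;\mu_P(z)-\mu_Q(z)\neq0 .
\]
By \eqref{eq:cs} the square of the left side is at most $k(z,z)\,T(D)$. Hence $\liminf_n T(D)>0$, and for large $n$ Markov's inequality yields
\[
p_D\leq\frac{\E_\psi T(\psi D)}{T(D)}=O(1/n).\qedhere
\]
\end{proof}

The test with sampled permutations needs one more use of Markov's inequality.

\begin{theorem}[Consistency using sampled permutations]\label{thm:sampled}
Under the hypotheses of Theorem \ref{thm:all}, let $B\geq1/\alpha-1$ be an integer, either fixed or depending on $n$. Then $\Prob(\hat p\leq\alpha)\to1$.
\end{theorem}

\begin{proof}
If $\hat p>\alpha$, then $1+Z>\alpha(B+1)\geq1$. This forces $Z\geq1$, and so $2Z\geq1+Z>\alpha B$. Since $\E(Z\mid D)=Bp_D$,
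\[
\Prob(\hat p>\alpha\mid D)\leq 2p_D/\alpha\longrightarrow0\quad\text{almost surely.}
\]
Take expectations and apply bounded convergence.
\end{proof}

Theorems \ref{thm:all} and \ref{thm:sampled} contain Theorems 5 and 6 of \cite{rindt}, so the proof of the main result is complete.

\section{How many moments are needed?}\label{sec:moments}

The definition of the mean embeddings asks only that the square root of $k(x,x)$ be integrable. A truncation shows that this also suffices for consistency.

\begin{theorem}[Consistency under weaker moments]
Suppose that $\E\sqrt{k(X,X)}<\infty$, that $\E\sqrt{k^j(X^j,X^j)}<\infty$ for each $j$, and that $\dhsic(P)>0$. Then $p_D\to0$ almost surely, and the conclusion of Theorem \ref{thm:sampled} holds.
\end{theorem}

\begin{proof}
The proof that $\liminf_n T(D)>0$ used only these moments, and the proof of Theorem \ref{thm:sampled} used only $p_D\to0$. By Markov's inequality applied to $\sqrt{T(\psi D)}$, it is enough to show that $\E_\psi\|W-\E_\psi W\|\to0$ almost surely, with $W$ as in the proof of Theorem \ref{thm:mean}.

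Fix a positive integer $M$, and let $G^j=\{u:k^j(u,u)\leq M\}$ and $G=G^1\times\dots\times G^d$. Write $W=W'+W''$, where $W'$ collects the terms with $Y_i\in G$. The kernels $1_{G^j}(u)k^j(u,v)1_{G^j}(v)$ are bounded by $M$, and their product is $\langle1_G(x)k(x,\cdot),1_G(y)k(y,\cdot)\rangle$. So $\|W'-\E_\psi W'\|^2$ is the permuted statistic for these kernels, and by \eqref{eq:mean} its mean is $O(1/n)$. For the other part, each $Y_i$ has law $\hat Q$, so
\[
\E_\psi\|W''-\E_\psi W''\|\leq2\,\E_\psi\|W''\|\leq2\int_{\mathcal X\setminus G}\sqrt{k(x,x)}\,\hat Q(dx).
\]
The last integral is the difference of the integrals over $\mathcal X$ and over $G$, and each of those is a product of $d$ sample means. The strong law therefore gives, almost surely for every $M$,
\[
\limsup_n\E_\psi\|W-\E_\psi W\|\leq2\int_{\mathcal X\setminus G}\sqrt{k(x,x)}\,Q(dx).
\]
The right side tends to zero as $M\to\infty$, by dominated convergence.
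\end{proof}

\section{Conclusion}

We have derived the consistency theorem of \cite{rindt} from one exact variance computation, Markov's inequality and the strong law of large numbers. The argument is the same for HSIC and for dHSIC, and it uses no topology on the sample spaces. It improves convergence in probability of the exhaustive $p$-value to an almost sure $O(1/n)$ bound. After truncation it also gives consistency under just the moment conditions used to define dHSIC.

\end{document}
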